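# When Does the Expected Euler Characteristic Curve Determine the Dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Čech complex on $n$ independent samples from a bounded density on $\mathbb R^d$. Fleckenstein and Hellmer proved that, for known $d$, its expected Euler characteristic curve in the thermodynamic limit carries the same information as the excess mass of the density. We ask whether the curve also determines $d$. In low dimensions it does not: every curve arising in dimension $d\le5$ arises again in dimension $d+1$. Our main result is that this ambiguity eventually disappears. A curve arising in a sufficiently high dimension arises in no other dimension. Both facts are governed by a polynomial $W_d$ coming from the kinematic formula. We show that two dimensions share a curve if and only if their polynomials have the same zeros in $]1,\infty[$, and that for large $d$ the spacing of these zeros identifies $d$. If unbounded densities are allowed, any finitely many dimensions share a curve.

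## 1 Introduction

The Euler characteristic curve is one of the simplest summaries used in topological data analysis. For a finite set $X\subset\mathbb R^d$, it records the Euler characteristic of the Čech complex $\mathcal C_r(X)$ as the radius $r$ grows. Let $X_n$ consist of $n$ independent samples from a distribution $F$ with bounded density $f$, and let $\omega_d$ be the volume of the unit ball. In the thermodynamic regime $n\omega_dr_n^d\to\Lambda$, the expected Euler characteristic per vertex converges to a limit $\overline\chi_F(\Lambda)$, called the *expected Euler characteristic curve* (EECC).

Fleckenstein and Hellmer [7], completing a result of Vishwanath et al. [16], showed that two such distributions on the same space $\mathbb R^d$ have the same EECC exactly when their excess mass transforms agree. They also noticed that the dimension has to be fixed in this statement: the planar Gaussian density $e^{-\pi|x|^2}$ and the uniform density on $[0,1]$ both have the curve $e^{-\Lambda}$.

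We ask how general this coincidence is. Can a change of dimension always be hidden by a change of density? Write $\mathcal E_d$ for the set of EECCs of bounded densities on $\mathbb R^d$. The first cases suggest that it can, since we find (Theorem 4.4)
$$\mathcal E_1\subsetneq\mathcal E_2\subsetneq\mathcal E_3\subsetneq\mathcal E_4\subsetneq\mathcal E_5\subsetneq\mathcal E_6 .$$
For the supremum distance, the corresponding chain continues forever. For the Euclidean distance, however, the sets $\mathcal E_d$ eventually become disjoint.

**Theorem 1.1.** *There is an integer $d_0$ with the following property. Let $F$ and $G$ be distributions on $\mathbb R^d$ and $\mathbb R^{d'}$ with bounded densities $f$ and $g$, where $d\ge d_0$ and $d'\ge1$ is arbitrary. Then the following are equivalent:*

- *i) $d=d'$, and the excess mass transforms $\hat f$ and $\hat g$ coincide;*
- *ii) for some $\Lambda>0$ and every $k$, the limiting expected numbers of $k$-simplices per vertex coincide;*
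- *iii) $\overline\chi_F(\Lambda)=\overline\chi_G(\Lambda)$ for all $\Lambda>0$.*

The new assertion is that iii) forces $d=d'$. It rests on a criterion which holds in all dimensions (Theorem 4.1). There are explicit polynomials $W_d$ such that $\mathcal E_d$ meets $\mathcal E_{d'}$ if and only if $W_d$ and $W_{d'}$ have the same zeros in $]1,\infty[$. These polynomials are positive at the positive integers, where their values are volumes. For large $d$ they change sign between the integers, and the places where they do so determine $d$ (Theorem 5.1). This last step is asymptotic, and we do not obtain a numerical value for $d_0$.

The choice of parameter matters here. An observer who knows the radii can read off $d$ from the scaling $r^d$. The parameter $\Lambda$, in contrast, is proportional to the number of edges per vertex, and $\mathcal E_d$ is invariant under rescaling of $\Lambda$. Our question is therefore whether $d$ can be recovered from the purely combinatorial plot of the Euler characteristic against the number of edges.

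We turn to related work. Limit theorems for the Euler characteristic in this regime are due to Bobrowski and Adler [2], Bobrowski and Mukherjee [3], and Thomas and Owada [15]. For constant density, the limit is the classical mean value of the Boolean model; see [10] and [13, Section 9.1]. Integral transforms of Euler characteristic curves are studied as data descriptors in [8]. The inverse results of [7, 16] are the closest to ours, and the example above is the only comparison of EECCs across dimensions that we know of.

Dimension estimation from random geometric graphs is studied in [1, 4]. In particular, Atamanchuk, Devroye and Lugosi [1] recover $d$ from the adjacency matrix when the density is unknown. They compare triangles with paths on three vertices, so that the density cancels. This is not possible with simplex counts, because each count involves a new moment of the density. Indeed, no finite number of simplex counts can replace condition ii).

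## 2 Background

The Čech complex $\mathcal C_r(X)$ has a simplex for every non-empty $\sigma\subseteq X$ such that the closed balls of radius $r$ around the points of $\sigma$ have a common point. Let $S_k$ denote the number of $k$-simplices, so that $\chi=\sum_k(-1)^kS_k$. We write $\mathcal U^d$ for the uniform distribution on $[0,1]^d$.

**Definition 2.1.** Let $F$ have density $f$ on $\mathbb R^d$, and let $X\sim F$. The *excess mass transform* and the *moment function* of $f$ are
$$\hat f(t)=\mathbb P(f(X)\ge t),\qquad M_f(k)=\mathbb E[f(X)^k]=\int_{\mathbb R^d}f^{k+1}.$$
For $\Lambda>0$ we set
$$\overline s_{F,k}(\Lambda)=\lim_{n\to\infty}\frac{\mathbb E[S_k(\mathcal C_{r_n}(X_n))]}{n},\qquad \overline\chi_F(\Lambda)=\lim_{n\to\infty}\frac{\mathbb E[\chi(\mathcal C_{r_n}(X_n))]}{n},$$
provided the limits exist for every sequence with $n\omega_dr_n^d\to\Lambda$.

If $f\in L^p$ with $1<p\le\infty$, then $M_f$ is holomorphic in the strip $0<\operatorname{Re}k<p-1$, is positive at its real points, and determines $\hat f$.

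**Theorem 2.2** ([7, Theorem 3.1]). *For a bounded density $f$,*
$$\overline\chi_F(\Lambda)=\int_{\mathbb R^d}f(x)\,\overline\chi_{\mathcal U^d}(\Lambda f(x))\,\mathrm dx.\tag{1}$$

We call a possibly unbounded density *regular* if its EECC exists and is given by (1).

Let $D_k\subset(\mathbb R^d)^k$ be the set of $(y_1,\dots,y_k)$ such that the unit balls around $0,y_1,\dots,y_k$ have a common point, with the convention $\operatorname{vol}(D_0)=1$. The next lemma is standard; compare [12, Chapter 3] and [15, Proposition 3.1].

**Lemma 2.3.** *For a bounded density $f$,*
$$\overline s_{F,k}(\Lambda)=\frac{\Lambda^k}{(k+1)!}\,\frac{\operatorname{vol}(D_k)}{\omega_d^k}\,M_f(k),\qquad\overline\chi_F(\Lambda)=\sum_{k\ge0}(-1)^k\,\overline s_{F,k}(\Lambda).$$

*Proof.* We have
$$\mathbb E[S_k]=\binom n{k+1}r_n^{dk}\int_{D_k}\int_{\mathbb R^d}f(x)\prod_{j=1}^kf(x+r_ny_j)\,\mathrm dx\,\mathrm dy.$$
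The inner integral is at most $\|f\|_\infty^k$. It tends to $M_f(k)$ by continuity of translations in $L^1$. Since $\operatorname{vol}(D_k)\le(2^d\omega_d)^k$, dominated convergence applies both to the outer integral and to the sum over $k$. ∎

The volume of $D_k$ is given by the iterated kinematic formula, applied to the Euler characteristic of an intersection of unit balls.

**Theorem 2.4** (special case of [13, Theorem 5.1.5]). *For $k\ge0$,*
$$\operatorname{vol}(D_k)=d!\,\omega_d\sum_{\substack{j_0,\dots,j_k\ge0\\ j_0+\dots+j_k=d}}\ \prod_{l=0}^k\frac{\omega_{d-j_l}}{j_l!\,\omega_{j_l}}.$$

## 3 A Mellin Transform Formula

The sum in Theorem 2.4 is a coefficient of the $(k+1)$-st power of a power series, a view of kinematic formulas which goes back to Nijenhuis [11]. It therefore makes sense for a non-integer number of balls. We show that the EECC sees these non-integer values.

Define
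$$B_d(x)=\sum_{j\ge0}b_jx^j,\qquad b_j=\frac{\sqrt\pi\;\Gamma(\frac d2+1)}{\Gamma(\frac{j+1}2)\,\Gamma(\frac{d-j}2+1)}.$$
The coefficients are positive for $j\le d$ and satisfy
$$b_0=1,\qquad b_1=b_d=c_d:=\frac{\sqrt\pi\,\Gamma(\frac d2+1)}{\Gamma(\frac{d+1}2)},\qquad (j+1)\,b_{j+2}=(d-j)\,b_j.\tag{2}$$

**Definition 3.1.** Writing $[x^d]$ for the coefficient of $x^d$, let
$$W_d(m)=\frac1{c_d}[x^d]B_d(x)^m=\frac1{c_d}\sum_{j=1}^da_j\binom mj,\qquad a_j=[x^d](B_d(x)-1)^j,$$
and
$$q_d(k)=\frac{W_d(k+1)}{k+1}=\sum_{j=0}^{d-1}\alpha_j\binom kj,\qquad\alpha_j=\frac{a_{j+1}}{(j+1)\,c_d}.$$

Thus $q_d$ is a polynomial of degree $d-1$ with $q_d(0)=1$. By the duplication formula, $\omega_{d-j}/(j!\,\omega_j)=\omega_d(2\pi)^{-j}b_j$. Theorem 2.4 therefore says that $\operatorname{vol}(D_k)=\omega_d^kW_d(k+1)$, the constant being fixed by the case $k=0$. Lemma 2.3 becomes
$$\overline s_{F,k}(\Lambda)=\frac{\Lambda^k}{k!}\,q_d(k)M_f(k),\qquad\overline\chi_F(\Lambda)=\sum_{k\ge0}\frac{(-\Lambda)^k}{k!}\,q_d(k)M_f(k).\tag{3}$$

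**Theorem 3.2.** *Let $f\in L^p(\mathbb R^d)$ be a regular density, where $1<p\le\infty$. For $1<\operatorname{Re}m<\min(2,p)$,*
$$\int_0^\infty\bigl(1-\overline\chi_F(\Lambda)\bigr)\Lambda^{-m}\,\mathrm d\Lambda=\Gamma(-m)\,W_d(m)\int_{\mathbb R^d}f^m,\tag{4}$$
*and the integral on the left converges absolutely.*

*Proof.* By (3),
$$\overline\chi_{\mathcal U^d}(\Lambda)=e^{-\Lambda}\sum_{j=0}^{d-1}\alpha_j\frac{(-\Lambda)^j}{j!}.$$
For $1<\operatorname{Re}m<2$ and $j\ge1$ we have the absolutely convergent integrals
$$\int_0^\infty(1-e^{-\Lambda})\Lambda^{-m}\,\mathrm d\Lambda=-\Gamma(1-m),\qquad\int_0^\infty e^{-\Lambda}\frac{(-\Lambda)^j}{j!}\Lambda^{-m}\,\mathrm d\Lambda=\Gamma(1-m)\binom{m-1}j.$$
So for $F=\mathcal U^d$ the left side of (4) equals $-\Gamma(1-m)q_d(m-1)=\Gamma(-m)W_d(m)$. For general $F$, insert (1), exchange the integrals and use $\Lambda f(x)$ as the new variable. Fubini's theorem applies because $\int f^{\operatorname{Re}m}<\infty$. ∎

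**Corollary 3.3.** *Let $f\in L^p(\mathbb R^d)$ and $g\in L^p(\mathbb R^{d'})$ be regular densities, where $1<p\le\infty$. Then $\overline\chi_F=\overline\chi_G$ if and only if*
$$q_d(k)M_f(k)=q_{d'}(k)M_g(k)\qquad\text{for }0<\operatorname{Re}k<p-1.$$

*Proof.* Both curves are continuous by (1). The claim follows from (4), injectivity of the Mellin transform and the identity theorem. ∎

*Example.* We have $q_1=1$ and $q_2(k)=1+k$. The planar density $e^{-\pi|x|^2}$ has $M_f(k)=1/(1+k)$, so $q_2M_f=1$. This is the coincidence found in [7].

## 4 Curves Shared by Several Dimensions

Moment functions have no real zeros, so by Corollary 3.3 a change of density can neither create nor remove a positive zero of $q_d$. We now show that there is no other obstruction. Let $Z_d$ be the multiset of zeros of $W_d$ in $]1,\infty[$.

**Theorem 4.1.**

- *a) Let $I$ be a finite set of dimensions. Then $\bigcap_{d\in I}\mathcal E_d\neq\emptyset$ if and only if $Z_d$ is the same for all $d\in I$.*
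- *b) If $d\ne d'$ are not both even, then $Z_d$ and $Z_{d'}$ are disjoint. In this case $\mathcal E_d$ meets $\mathcal E_{d'}$ if and only if $Z_d=Z_{d'}=\emptyset$.*

To prepare the proof, let $\mathcal M$ be the class of functions $k\mapsto\mathbb E[Y^k]$, where $Y$ is a bounded and strictly positive random variable. It is closed under products and convex combinations. For $s>0$ it contains $(1+k/s)^{-1}=\mathbb E[U^{k/s}]$, where $U$ is uniform on $[0,1]$. The first lemma shows that, in every dimension, $\mathcal M$ is exactly the class of moment functions of bounded densities.

**Lemma 4.2.** *Let $d\ge1$. Every probability measure $\nu$ on $]0,\infty[$ is the law of $f(X)$ for some density $f$ on $\mathbb R^d$. If $\nu$ has bounded support, then $f$ is bounded.*

*Proof.* For $j\in\mathbb Z$, let $\sigma_j$ be the restriction of $y^{-1}\nu(\mathrm dy)$ to $]2^j,2^{j+1}]$. This is a finite measure. For each $j$ with $\sigma_j\neq0$, choose a cube $K_j$ whose volume is the mass of $\sigma_j$, such that the cubes have mutual distances at least $1$. On $K_j$, let $f$ be a function of the first coordinate which pushes Lebesgue measure forward to $\sigma_j$. Put $f=0$ elsewhere. Then $f$ is a probability density, and $f(X)$ has law $\sum_jy\,\sigma_j(\mathrm dy)=\nu$. ∎

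The second lemma is a continuous relative of the theorems of Poincaré and of Fekete and Pólya on polynomials without positive zeros. See [5, 9] for results of this kind.

**Lemma 4.3.** *Let $P$ be a real polynomial with $P(0)=1$ and no zeros in $]0,\infty[$. Then there is $M\in\mathcal M$ with $PM\in\mathcal M$.*

*Proof.* It suffices to treat irreducible $P$. For $P=1+k/s$ with $s>0$, take $M=1/P$. If $P$ has the zeros $u\pm iv$ with $v>0$, let $M$ be the multiple of
$$\int_0^{\pi/v}e^{-kt}e^{ut}\sin(vt)\,\mathrm dt=\frac{v\,\bigl(1+e^{(u-k)\pi/v}\bigr)}{(k-u)^2+v^2}$$
with $M(0)=1$. The weight $e^{ut}\sin(vt)$ is non-negative, so $M\in\mathcal M$. Moreover,
$$PM=\frac{1+e^{(u-k)\pi/v}}{1+e^{u\pi/v}}$$
is the moment function of a variable taking the two values $1$ and $e^{-\pi/v}$. ∎

*Proof of Theorem 4.1.* a) Necessity follows from Corollary 3.3. Conversely, suppose that the multisets agree. Write $q_d=RP_d$, where $R$ does not depend on $d\in I$ and each $P_d$ is as in Lemma 4.3. Choose $M_d\in\mathcal M$ with $N_d=P_dM_d\in\mathcal M$. By Lemma 4.2, there is a bounded density $f_d$ on $\mathbb R^d$ with moment function $M_d\prod_{j\in I\setminus\{d\}}N_j$. Then $q_dM_{f_d}=R\prod_{j\in I}N_j$ does not depend on $d$, and Corollary 3.3 applies.

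b) We use the transcendence of $\pi$. For even $d$, the number $c_d$ is rational. So $W_d$ has rational coefficients, and its zeros are algebraic.

Let $d$ be odd. By (2), $b_j$ is rational for even $j$ and a rational multiple of $\pi$ for odd $j$. Replacing $\pi$ by a variable $T$ turns $c_dW_d$ into a polynomial
$$V_d(m,T)=\sum_{j=1}^da_j(T)\binom mj\in\mathbb Q[m,T].$$
Here $a_j(T)$ has non-negative coefficients. Its degree is the largest possible number of odd parts in a composition of $d$ into $j$ positive parts. This is the largest odd integer $j^*\le j$. In particular, $V_d$ has degree $d$ in $T$, and the coefficient of $T^d$ is a positive multiple of $\binom md$.

If $m\in Z_d$ were algebraic, then $V_d(m,\pi)=0$ would imply that $V_d(m,T)$ vanishes identically. Hence $\binom md=0$, and $m$ would be an integer. But $W_d$ is positive at positive integers. So all elements of $Z_d$ are transcendental, which settles the case of opposite parity.

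Now let $d<d'$ both be odd, and suppose that $Z_d$ meets $Z_{d'}$. The resultant of $V_d/m$ and $V_{d'}/m$ with respect to $m$ lies in $\mathbb Q[T]$ and vanishes at $\pi$, so it vanishes identically. For $T>0$ the leading coefficients in $m$ are non-zero, and hence the two polynomials have a common complex zero $m(T)$.

As $T\to\infty$, the polynomial $T^{-d}V_d(m,T)$ tends to a positive multiple of $\binom md$. Along a sequence we therefore have $m(T)\to h\in\{1,\dots,d-1\}$. The zero $h$ of $\binom md$ is simple, and $V_d(h,T)$ has degree exactly $h^*$ in $T$. Taylor expansion at $h$ gives
$$|m(T)-h|\asymp T^{-d}V_d(h,T)\asymp T^{h^*-d}.$$
The same argument for $V_{d'}$ gives $|m(T)-h|\asymp T^{h^*-d'}$, a contradiction. ∎

In low dimensions all zeros of $q_d$ are negative, and much more is true.

**Theorem 4.4.** $\mathcal E_1\subsetneq\mathcal E_2\subsetneq\dots\subsetneq\mathcal E_6$.

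*Proof.* Table 1 lists the coefficients of $q_d$, computed from (2). For $d\geq3$, an entry $s$ in the last column means that $q_d(-s)$ and $q_d(-s-0.1)$ have opposite signs. For $d=2$ the zero is exactly $-1$.

| $d$ | $c_d$ | $\alpha_0,\dots,\alpha_{d-1}$ | $s$ |
|---|---|---|---|
| 1 | $\pi/2$ | $1$ | |
| 2 | $2$ | $1,\ 1$ | $1$ |
| 3 | $3\pi/4$ | $1,\ 3,\ 3\pi^2/16$ | $0.7,\ 1.5$ |
| 4 | $8/3$ | $1,\ 7,\ 32/3,\ 128/27$ | $0.5,\ 1.1,\ 2.0$ |
| 5 | $15\pi/16$ | $1,\ 15,\ 25+2c_5^2,\ 5c_5^2,\ c_5^4/5$ | $0.4,\ 0.9,\ 1.6,\ 2.5$ |
| 6 | $16/5$ | $1,\ 31,\ 144.1,\ 254.72,\ 196.608,\ c_6^5/6$ | $0.3,\ 0.7,\ 1.3,\ 2.1,\ 3.0$ |

*Table 1: The exact coefficients of $q_d$ and the location of its zeros.*

This accounts for all zeros. We obtain $q_d(k)=\prod_{j=1}^{d-1}(1+k/s_{d,j})$ with $s_{d,j}>0$, and $s_{d+1,j}<s_{d,j}$ for $j<d\le5$. For $0<s'<s$,
$$\frac{1+k/s}{1+k/s'}=\frac{s'}s+\Bigl(1-\frac{s'}s\Bigr)\frac1{1+k/s'}\in\mathcal M.$$
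Hence $q_d/q_{d+1}\in\mathcal M$ for $d\le5$. Given a bounded density $f$ on $\mathbb R^d$, Lemma 4.2 provides one on $\mathbb R^{d+1}$ with moment function $M_f\,q_d/q_{d+1}$. It has the same EECC by Corollary 3.3.

Finally, $\overline\chi_{\mathcal U^{d+1}}\in\mathcal E_d$ would imply $q_{d+1}/q_d\in\mathcal M$. This quotient grows linearly as $k\to\infty$, whereas a function in $\mathcal M$ either stays bounded or grows exponentially. So the inclusions are strict. ∎

*Example.* Let $-s_1\approx-0.701$ and $-s_2\approx-1.541$ be the zeros of $q_3$. Define $f\colon\mathbb R^3\to\;]0,1]$ implicitly by
$$\frac{4\pi}3|x|^3=\frac{s_1s_2}{s_2-s_1}\Bigl(f(x)^{s_1-1}-f(x)^{s_2-1}\Bigr).$$
Then $\int f^{k+1}=(k+1)\int_0^1t^k\operatorname{vol}\{f>t\}\,\mathrm dt=q_2(k)/q_3(k)$. So $f$ is a density on $\mathbb R^3$ with the EECC $e^{-\Lambda}(1-\Lambda)$ of the unit square. By (3), all its limiting simplex counts agree with those of the square as well.

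*Remark.* For the supremum distance, with $\Lambda=\lim n(2r_n)^d$, balls intersect if and only if they do so in each coordinate. Then $W_d(m)$ is replaced by $W_1(m)^d=m^d$; compare [14, Corollary 4.3.3]. So $q_d/q_{d+1}=1/(1+k)\in\mathcal M$, and the chain of inclusions never ends.

Unbounded densities can also cancel positive zeros, because their moment functions may have poles.

**Theorem 4.5.** *For every finite set $I$ of dimensions there are densities $f_d$ on $\mathbb R^d$, $d\in I$, possibly unbounded, whose EECCs exist and coincide.*

*Proof.* We first show that the density of Lemma 4.2 is always regular. For points in general position, Morse theory for the distance function [2] expresses $\chi(\mathcal C_r)$ as the alternating sum, over $0\le k\le d$, of the numbers of critical $(k+1)$-subsets of radius at most $r$. A subset is critical if its smallest circumsphere is centred in its open convex hull and encloses no sample point.

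Consider $N\ge2d+2$ independent points from a density on a cube whose values differ by a factor of at most $2$. After scaling, the cube is $[0,1]^d$. The diameter $\Delta$ of $k+1$ given points satisfies $\mathbb P(\Delta\le t)\le Ct^{dk}$. A ball of radius at least $\Delta/2$ centred in the cube has probability at least $c\Delta^d$. So the expected number of critical $(k+1)$-subsets is at most $N^{k+1}\mathbb E[e^{-cN\Delta^d/2}]\le C'N$. Consequently $\mathbb E|\chi(\mathcal C_r)|\le C''N$ for all $r$ and all $N$, with a constant depending only on $d$.

For $r_n<1/2$, our Čech complex is the disjoint union of its parts in the cubes $K_j$. Put $p_j=F(K_j)$, and condition on the number of points in $K_j$. The contribution of $K_j$ to $n^{-1}\mathbb E[\chi]$ is at most $C''p_j$ in absolute value. By Theorem 2.2 for the density $f\mathbf 1_{K_j}/p_j$, the law of large numbers and bounded convergence, it tends to $\int_{K_j}f\,\overline\chi_{\mathcal U^d}(\Lambda f)$. Summing over $j$ gives (1).

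Now repeat the proof of Theorem 4.1 a) with $R=1$. For each factor $1-k/s$ of $q_d$ with $s>0$, include in $M_d$ the factor $(1-k/s)^{-1}=\mathbb E[U^{-k/s}]$, valid for $\operatorname{Re}k<s$. The resulting densities are regular and lie in $L^p$ for some $p>1$. Corollary 3.3 completes the proof. ∎

## 5 Uniqueness of the Dimension

Theorem 1.1 will follow from a statement about the polynomials alone.

**Theorem 5.1.** *There is $d_0$ such that the following holds for all $d\ge d_0$. The polynomial $W_d$ has a zero in $]1,2[$, and its set of zeros in $]1,3[$ differs from that of $W_{d'}$ for every $d'\ne d$.*

The idea is as follows. For non-integer $m$, the zeros of $B_d$ are branch points of $B_d^m$. For large $d$, two of them lie at distance of order $d^{-1/2}$ from the origin and dominate the coefficient of $x^d$. They make $W_d$ oscillate, with a frequency that depends slightly on $d$. We compute this dependence accurately enough to tell $d$ from $d+1$.

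To rescale, let $\mathcal H(y,\varepsilon,\gamma)=\sum_jh_jy^j$, where
$$h_0=1,\qquad h_1=\gamma,\qquad(j+1)\,h_{j+2}=(1-j\varepsilon)\,h_j.$$
This series is holomorphic on $\{|\varepsilon y^2|<1\}\subset\mathbb C^3$ and satisfies
$$(1+\varepsilon y^2)\,y\,\partial_y\mathcal H=(1+y^2)\,\mathcal H-1.\tag{5}$$
Put $\gamma_d=c_d/\sqrt d$ and $\gamma_\infty=\sqrt{\pi/2}$. Stirling's formula gives $\gamma_d=\gamma_\infty\bigl(1+\frac1{4d}+O(d^{-2})\bigr)$. By (2),
$$H_d(y):=B_d(y/\sqrt d)=\mathcal H(y,1/d,\gamma_d).$$
Hence $H_d$ converges locally uniformly on $\mathbb C$ to
$$H(y):=\mathcal H(y,0,\gamma_\infty)=\int_0^\infty te^{-t^2/2+ty}\,\mathrm dt=1+ye^{y^2/2}\Bigl(\sqrt{\pi/2}+\int_0^ye^{-u^2/2}\,\mathrm du\Bigr).\tag{6}$$
Below, $\operatorname{Log}$ and $\operatorname{Arg}$ denote principal values.

**Lemma 5.2.**

- *a) The function $H$ has exactly two zeros of smallest modulus. They are $\zeta$ and $\bar\zeta$, where $\zeta$ lies in the open first quadrant, and $\zeta H'(\zeta)=-1$.*
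- *b) Let $L$ be the holomorphic logarithm of $H$ on $|y|<|\zeta|$ with $L(0)=0$. There is an integer $\ell\ge1$ such that $L(\zeta e^t)-\operatorname{Log}(-t)\to2\pi i\ell$ as $t\to0$ with $\operatorname{Re}t<0$.*

*Proof.* a) By (6), $H$ has order at most $2$. If it had no zeros, Hadamard's theorem would give $H=e^P$ for a polynomial $P$. By (5), $e^{-P}=1+y^2-yP'$ would be a polynomial, so $H$ would be constant, which it is not. Thus $H$ has zeros, and (5) gives $yH'(y)=-1$ at each of them.

From (6) we obtain
$$H(y)-H(-y)=\sqrt{2\pi}\,ye^{y^2/2}.\tag{7}$$
Inserting $te^{-t^2/2}=\sqrt{2/\pi}\int_0^\infty ue^{-u^2/2}\sin(ut)\,\mathrm du$ into (6) gives
$$H(-y)=\sqrt{2/\pi}\int_0^\infty\frac{u^2e^{-u^2/2}}{u^2+y^2}\,\mathrm du\qquad(\operatorname{Re}y>0).$$
Also, $\operatorname{Im}H(-is)=-\sqrt{\pi/2}\,se^{-s^2/2}$ for real $s$. Hence $\operatorname{Im}H(-y)<0$ whenever $0<\operatorname{Arg}y\le\pi/2$. As $H$ is positive on $\mathbb R$, all its zeros lie in the open first quadrant or its mirror image.

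On the strip $0<\operatorname{Im}z\le\pi/2$, define
$$\Psi(z)=\operatorname{Log}H(-e^z)-z-\tfrac12e^{2z}.$$
By (5), $\Psi'(z)=-1/H(-e^z)$, which has negative imaginary part. Integrating along segments, as in the Noshiro–Warschawski criterion, we get
$$\operatorname{Im}\frac{\Psi(z_1)-\Psi(z_0)}{z_1-z_0}<0\qquad\text{for }z_0\ne z_1.\tag{8}$$
In particular, $\operatorname{Re}\Psi$ is strictly increasing in $\operatorname{Im}z$. By (7),
$$H(e^z)=\exp\bigl(z+\tfrac12e^{2z}\bigr)\bigl(\sqrt{2\pi}+e^{\Psi(z)}\bigr).\tag{9}$$
A zero requires $\operatorname{Re}\Psi=\log\sqrt{2\pi}$. So every circle around $0$ carries at most one zero in the first quadrant, which proves a).

b) Since $-H(\zeta e^t)/t\to1$, the stated limit holds for some $\ell\in\mathbb Z$. We must show that $\ell\geq1$. Put $z_0=\operatorname{Log}\zeta$ and $\psi=\operatorname{Im}(z_0+\zeta^2/2)>0$. By (9), $\Psi(z_0)=\log\sqrt{2\pi}-i\pi N$ with $N$ odd, and
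$$\pi N=\psi-\operatorname{Arg}H(-\zeta)\in\;]\psi,\psi+\pi[.$$
In particular $N\ge1$.

We claim that $N\ne1$. By (6),
$$\operatorname{Re}H(-is)=1-se^{-s^2/2}\int_0^se^{u^2/2}\,\mathrm du.$$
This is positive at $s=0$. It is negative at $s=2$, where the integral exceeds $2+\frac43+\frac45>e^2/2$. Let $s>0$ be a point where it vanishes, and put $z_1=\log s+i\pi/2$. Then $H(-e^{z_1})=-i\sqrt{\pi/2}\,se^{-s^2/2}$, so $\Psi(z_1)=\log\sqrt{\pi/2}-i\pi$. If $N=1$, the quotient in (8) equals $-\log2/(z_1-z_0)$. Its imaginary part is positive because $\operatorname{Im}(z_1-z_0)>0$, contradicting (8). Therefore $N\ge3$, and so $\psi>2\pi$.

The function $L$ extends continuously to the closed disc without $\zeta$ and $\bar\zeta$, and it is real at $|\zeta|$. On the open arc from $|\zeta|$ to $\zeta$ we have $|e^\Psi|<\sqrt{2\pi}$, so the last factor in (9) has positive real part. On this arc, therefore,
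$$\operatorname{Im}L(e^z)=\operatorname{Im}\bigl(z+\tfrac12e^{2z}\bigr)+\operatorname{Arg}\bigl(\sqrt{2\pi}+e^{\Psi(z)}\bigr)>\operatorname{Im}\bigl(z+\tfrac12e^{2z}\bigr)-\frac\pi2.$$
Let $z=z_0-i\eta$ with $\eta\downarrow0$. We obtain $\frac\pi2+2\pi\ell\ge\psi-\frac\pi2>\frac{3\pi}2$, and hence $\ell\ge1$. ∎

The integer $\ell$ is responsible for the sign changes of $W_d$ between the integers.

**Lemma 5.3.** *Let $\tau=\frac12\operatorname{Im}\zeta^2>0$. There are a real polynomial $\rho$, real numbers $\varphi_d$ and positive functions $C_d(m)$ such that, as $d\to\infty$ and uniformly for $m\in[1,3]$,*
$$\frac{W_d(m)}{C_d(m)}=\sin(\pi m)\,\sin\Theta_d(m)+O(d^{-3}),$$
*where*
$$\Theta_d(m)=\varphi_d+2\pi\ell m+\frac{\tau\,m(m-1)}d+\frac{\rho(m)}{d^2}.$$

*Proof.* We use the contour method of singularity analysis [6], keeping track of the dependence of $H_d$ on $d$.

*Step 1: the function near its zero.* By the implicit function theorem, $\zeta$ extends to a zero $\zeta(\varepsilon,\gamma)$ of $\mathcal H(\cdot,\varepsilon,\gamma)$ which is holomorphic near $(0,\gamma_\infty)$. Let $w(t)=\mathcal H(\zeta(\varepsilon,\gamma)e^t,\varepsilon,\gamma)$. Equation (5) gives
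$$w'(0)=-\frac1{1+\varepsilon\,\zeta(\varepsilon,\gamma)^2}.$$
For $(\varepsilon,\gamma)=(0,\gamma_\infty)$ it also gives $w''(0)=-(1+\zeta^2)$. So $w(t)=-te^{\lambda(t,\varepsilon,\gamma)}$, where $\lambda$ is holomorphic near $(0,0,\gamma_\infty)$, vanishes at that point, and has linear part $\frac12(1+\zeta^2)t-\zeta^2\varepsilon$.

Put $\zeta_d=\zeta(1/d,\gamma_d)$ and $\lambda_d(t)=\lambda(t,1/d,\gamma_d)$. For a small fixed $\delta>0$, large $d$ and $|t|\le2\delta$, Taylor's theorem yields
$$\lambda_d(t)=\frac{1+\zeta^2}2\,t-\frac{\zeta^2}d+Q(t,1/d)+O\bigl((|t|+1/d)^3\bigr),\tag{10}$$
where the quadratic form $Q$ does not depend on $d$. We take $\delta$ so small that $2\delta<\operatorname{Arg}\zeta$ and that $\zeta,\bar\zeta$ are the only zeros of $H$ in $|y|\le|\zeta|e^{2\delta}$. By Hurwitz's theorem, $\zeta_d$ and $\bar\zeta_d$ are the only zeros of $H_d$ in this disc for large $d$.

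*Step 2: the contour.* Remove from the disc $|y|<|\zeta_d|e^\delta$ the two radial segments which join $\zeta_d$ and $\bar\zeta_d$ to its boundary. The remaining domain is star-shaped, so $H_d$ has a logarithm $L_d$ there with $L_d(0)=0$. Near the upper slit,
$$L_d(\zeta_de^t)=\operatorname{Log}(-t)+\lambda_d(t)+2\pi i\ell_d$$
for an integer $\ell_d$. We have $L_d\to L$ locally uniformly on $|y|<|\zeta|$. Evaluating at $t=-\delta$ therefore shows that $\ell_d=\ell$ for large $d$.

By definition, $c_d\,d^{-d/2}\,W_d(m)=[y^d]e^{mL_d(y)}$. We compute this coefficient by Cauchy's formula on the boundary of the slit disc. This is permitted because $|e^{mL_d}|=|H_d|^m$ is bounded there, uniformly in $d$ and $m$. The circle contributes $O(|\zeta_d|^{-d}e^{-\delta d})$. The upper slit is traversed inwards with $\operatorname{Log}(-t)=\log t+i\pi$ and outwards with $\operatorname{Log}(-t)=\log t-i\pi$. The lower slit gives the complex conjugate contribution. Hence
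$$[y^d]e^{mL_d(y)}=-\frac{2\sin(\pi m)}\pi\operatorname{Re}\Bigl(\zeta_d^{-d}e^{2\pi i\ell m}\int_0^\delta t^me^{-td+m\lambda_d(t)}\,\mathrm dt\Bigr)+O\bigl(|\zeta_d|^{-d}e^{-\delta d}\bigr).\tag{11}$$

*Step 3: the integral.* Expand $e^{m\lambda_d(t)}$ using (10) and integrate term by term. Extending the integrals to $\infty$ causes an exponentially small error. The integral in (11) thus equals $\Gamma(m+1)\,d^{-m-1}J_d(m)$, where
$$J_d(m)=1+\frac{A_1(m)}d+\frac{A_2(m)}{d^2}+O(d^{-3}),\qquad A_1(m)=\frac{1+\zeta^2}2\,m(m+1)-\zeta^2m,$$
and $A_2$ is a polynomial which does not depend on $d$. For real $m$ we have $\operatorname{Im}A_1(m)=\tau m(m-1)$. With $\rho=\operatorname{Im}(A_2-A_1^2/2)$, it follows that
$$\operatorname{Arg}J_d(m)=\frac{\tau\,m(m-1)}d+\frac{\rho(m)}{d^2}+O(d^{-3}).$$
The lemma now follows from (11), with
$$\varphi_d=-d\operatorname{Arg}\zeta_d-\frac\pi2,\qquad C_d(m)=\frac{2\,d^{d/2}\,\Gamma(m+1)\,|J_d(m)|}{\pi\,c_d\,|\zeta_d|^d\,d^{m+1}}.\qquad∎$$

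*Proof of Theorem 5.1.* Let $d$ be large. Since $\ell\ge1$, we can choose $\mu\in[\frac54,\frac74]$ with $\varphi_d+2\pi\ell\mu\in\pi\mathbb Z$. Consider the intervals of radius $d^{-1/2}$ around $\mu$ and $\mu+1$. On them, $|\sin\pi m|\ge\frac12$. At the two endpoints of either interval, $\Theta_d$ differs from one and the same multiple of $\pi$ by $\pm2\pi\ell d^{-1/2}+O(1/d)$. By Lemma 5.3, $W_d$ changes sign on both intervals. So it has zeros
$$m_1=\mu+O(d^{-1/2})\in\;]1,2[,\qquad m_2=\mu+1+O(d^{-1/2})\in\;]2,3[.$$

Let $d'\ge d$ be any dimension with $W_{d'}(m_1)=W_{d'}(m_2)=0$. By Lemma 5.3, both $\Theta_{d'}(m_1)$ and $\Theta_{d'}(m_2)$ lie within $O(d^{-3})$ of $\pi\mathbb Z$. Their difference is $2\pi\ell+O(d^{-1/2})$, so it must be $2\pi\ell+O(d^{-3})$. The phase $\varphi_{d'}$ cancels in this difference, and we obtain
$$2\pi\ell\,(m_2-m_1-1)+\frac u{d'}+\frac v{d'^2}=O(d^{-3}),\tag{12}$$
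uniformly in $d'$. Here
$$u=\tau(m_2-m_1)(m_1+m_2-1)\in[2\tau,4\tau],\qquad v=\rho(m_2)-\rho(m_1)=O(1).$$

Equation (12) holds for $d'=d$. If it also holds for some $d'>d$, subtraction gives
$$\Bigl(\frac1d-\frac1{d'}\Bigr)\Bigl(u+\frac vd+\frac v{d'}\Bigr)=O(d^{-3}).$$
For large $d$ the left side is at least $\tau/(d(d+1))$, a contradiction. So there is $d_1$ such that the polynomials $W_d$ with $d\ge d_1$ have pairwise different zero sets in $]1,3[$.

It remains to compare large dimensions with those below $d_1$. By (12) with $d'=d$, the number $m_2-m_1-1$ is non-zero for large $d$ and tends to $0$. The zeros of $W_1,\dots,W_{d_1-1}$ form a fixed finite set. Hence there is $d_0\ge d_1$ such that, for $d\ge d_0$, this set does not contain both $m_1$ and $m_2$. ∎

*Proof of Theorem 1.1.* By (3), conditions ii) and iii) both say that $q_d(k)M_f(k)=q_{d'}(k)M_g(k)$ for all integers $k\ge0$. This clearly follows from i).

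Conversely, assume iii). By Corollary 3.3, the identity holds for all $k$ with $\operatorname{Re}k>0$. Since $M_f$ and $M_g$ are positive on the real axis, $W_d$ and $W_{d'}$ have the same zeros in $]1,3[$. Theorem 5.1 gives $d=d'$. Then $M_f=M_g$, and so $\hat f=\hat g$. ∎

*Remark.* Only zeros in $]1,3[$ were used. The equivalence of i) and iii) therefore holds for all regular densities in $L^3$. By Theorem 4.5, some integrability assumption is necessary.

*Remark.* Condition ii) cannot be restricted to finitely many $k$. Fix $K$, and put $\mu_k=e^{Ck^2}/q_d(k)$. After normalization to unit diagonal, the Hankel matrices $(\mu_{j+l})_{j,l=0}^K$ and $(\mu_{j+l+1})_{j,l=0}^K$ tend to the identity as $C\to\infty$. So for large $C$ they are positive definite, and $\mu_0,\dots,\mu_{2K+1}$ are the moments of a finitely supported law on $]0,\infty[$. Doing the same for $d'$ with the same $C$, we obtain from Lemma 4.2 bounded densities with $\overline s_{F,k}=\overline s_{G,k}$ for all $k\le2K+1$.

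The zeros of $W_d$ also restrict the shape of the curve.

**Corollary 5.4.** *Let $d\ge d_0$. There is $m\in\;]1,2[$, depending only on $d$, such that every distribution $F$ on $\mathbb R^d$ with bounded density satisfies*
$$\int_0^\infty\bigl(1-\overline\chi_F(\Lambda)\bigr)\Lambda^{-m}\,\mathrm d\Lambda=0.$$
*In particular, $\overline\chi_F$ takes values greater than $1$ and is not monotone.*

*Proof.* Apply (4) at a zero of $W_d$ in $]1,2[$. By (3), the integrand is positive for small $\Lambda$, so it must be negative somewhere. ∎

## 6 Outlook

Two questions remain open.

The first is to locate the transition. By Theorems 4.4 and 5.1, the set $S=\{d:Z_d=\emptyset\}$ is finite and contains $1,\dots,6$. By Theorem 4.1, one curve is common to all dimensions in $S$, while an odd dimension outside $S$ shares no curve with any other dimension. Theorem 1.1 extends the latter statement to all but finitely many even dimensions. We have not determined $S$, and we have not excluded that $Z_d=Z_{d'}\neq\emptyset$ for finitely many pairs of distinct even dimensions. Explicit constants in Lemma 5.3 would reduce both problems to a finite computation.

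The second concerns unbounded densities. The common curve constructed in Theorem 4.5 depends on the finite set $I$. Is there a single curve which is an EECC in every dimension? The natural candidate is $e^{-\Lambda}$, which Corollary 5.4 rules out for bounded densities.

## References

[1] C. Atamanchuk, L. Devroye, G. Lugosi. A note on estimating the dimension from a random geometric graph. arXiv:2311.13059.

[2] O. Bobrowski, R. J. Adler. Distance functions, critical points, and the topology of random Čech complexes. *Homology Homotopy Appl.* 16 (2014), 311–344.

[3] O. Bobrowski, S. Mukherjee. The topology of probability distributions on manifolds. *Probab. Theory Related Fields* 161 (2015), 651–686.

[4] S. Bubeck, J. Ding, R. Eldan, M. Rácz. Testing for high-dimensional geometry in random graphs. arXiv:1411.5713.

[5] H. G. Diamond, M. Essén. Functions with non-negative convolutions. *J. Math. Anal. Appl.* 63 (1978).

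[6] P. Flajolet, A. Odlyzko. Singularity analysis of generating functions. *SIAM J. Discrete Math.* 3 (1990), 216–240.

[7] T. Fleckenstein, N. Hellmer. When do two distributions yield the same expected Euler characteristic curve in the thermodynamic limit? arXiv:2401.04580.

[8] O. Hacquard, V. Lebovici. Euler characteristic tools for topological data analysis. arXiv:2303.14040.

[9] O. M. Katkova, A. M. Vishnyakova. A continual analogue of a theorem by M. Fekete and G. Pólya. Preprint, 2001.

[10] K. R. Mecke, H. Wagner. Euler characteristic and related measures for random geometric sets. *J. Stat. Phys.* 64 (1991), 843–850.

[11] A. Nijenhuis. On Chern's kinematic formula in integral geometry. *J. Differential Geom.* 9 (1974), 475–482.

[12] M. Penrose. *Random Geometric Graphs.* Oxford University Press, 2003.

[13] R. Schneider, W. Weil. *Stochastic and Integral Geometry.* Springer, 2008.

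[14] A. M. Thomas. *Stochastic Process Limits for Topological Functionals of Geometric Complexes.* PhD thesis, Purdue University, 2021.

[15] A. M. Thomas, T. Owada. Functional limit theorems for the Euler characteristic process in the critical regime. *Adv. Appl. Probab.* 53 (2021), 57–80.

[16] S. Vishwanath, K. Fukumizu, S. Kuriki, B. Sriperumbudur. On the limits of topological data analysis for statistical inference. *Foundations of Data Science* (2024), doi:10.3934/fods.2024035.
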